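\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{\bf Optimal investment and reinsurance under monotone mean-variance preference for a general menu of treaties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An insurer with Cram\'er-Lundberg claims invests in a stock and maximizes the monotone mean-variance (MMV) utility of terminal wealth. Li, Guo and Tian solved this problem when the retained proportion of the claims ranges over $[0,\infty)$. We solve it for a general closed menu of treaties and prices, which need be neither a cone nor convex. This covers retention in $[0,1]$, excess-of-loss treaties, limited cover and finite lists of quotations. We prove that the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation has a classical solution, and obtain from it the value and an optimal feedback strategy. We then show that the MMV value equals the classical mean-variance value if and only if the menu offers full cover, at whatever price. Examples give the form of the optimal treaty and show that the associated game may have no Nash equilibrium.
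\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{Mar} ranks terminal wealth by
\[
U_\theta(X)=\E X-\frac\theta2\operatorname{Var}X ,
\]
where $\theta>0$ is the risk aversion. Zhou and Li \cite{ZL} solved the continuous-time portfolio problem by linear-quadratic control, and B\"auerle \cite{Bau} treated proportional reinsurance. Since $U_\theta$ may prefer less wealth to more, Maccheroni et al.\ \cite{MMRT} replaced it by its smallest monotone majorant $V_\theta$, the MMV preference.

A central question is whether this correction changes the optimum. For continuous asset prices it does not \cite{TZ,SL}, even under trading constraints \cite{DS}. Large upward jumps can separate the two criteria \cite{LLP}. \v{C}ern\'y, Ruf and Schweizer \cite{CRS} solve the unconstrained MMV problem for general independent returns. In insurance, Li, Guo and Tian \cite{LGT} found the MMV optimum in the Cram\'er-Lundberg model. They showed that it is MV efficient and that the worst-case measure is equivalent to the real-world one. Shi and Xu \cite{SX} extended these conclusions to random coefficients and cone-constrained portfolios. General indemnities under MMV preference were recently studied by Han and Li \cite{HL}, in a single period.

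In \cite{LGT,SX} the insurer keeps a proportion $u\in[0,\infty)$ of each claim, where $u>1$ is read as new business. Because $[0,\infty)$ is a cone, the value function is quadratic. The resulting optimal $u$ is unbounded, so it cannot be implemented by buying reinsurance. Once retention is capped by the claim, or cover is limited, the homogeneity used in \cite{LGT,SX,CRS} is lost.

Our contributions are the following.
\begin{itemize}
\item We solve the MMV problem for every closed menu of treaties satisfying a growth condition, with only a second moment on the claims. We construct a classical solution of the HJBI equation and an optimal feedback strategy (Theorems \ref{T1} and \ref{T2}). The solution of \cite{LGT} corresponds to one particular menu.
\item We determine exactly when the MMV and MV values agree: the menu must contain full cover (Theorem \ref{T3}). Otherwise they differ for every $\theta$, although wealth only jumps downwards. For bounded menus without full cover, the worst-case measure is not equivalent to the real-world one.
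\item For convex menus we obtain a Nash equilibrium of the game in \cite{LGT}. For a menu of two treaties there may be none (Example \ref{E4}), so the general result cannot be reached by looking for an equilibrium.
\end{itemize}

Several ideas are borrowed. The reduction to truncated quadratic utility is from \cite{MMRT,CMMR,Cer}, and the one-sided admissibility condition is from \cite{CRS}. Proving regularity through a Legendre transform follows Bian, Miao and Zheng \cite{BMZ} and Federico, Gassiat and Gozzi \cite{FGG}, who treat concave problems with local equations. Here the equation is nonlocal and the control problem need not be concave. We handle both features by a splitting scheme that preserves strong convexity. Our market coefficients are deterministic and continuous, so our results do not contain those of \cite{SX} on random coefficients.

Section 2 describes the model and Section 3 the auxiliary problem. Section 4 gives the optimal strategy. Section 5 treats the efficient frontier and the comparison with MV, and Section 6 contains examples. The HJBI equation is solved in the appendix.

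\section{Model setup}

\subsection{Monotone mean-variance criterion}

Let $\Delta^2(P)$ be the set of probability measures $Q\ll P$ with square-integrable density. For a real random variable $X$ with $X^-\in L^2(P)$, put
\begin{equation}\label{V}
V_\theta(X)=\inf_{Q\in\Delta^2(P)}J_\theta(X,Q),\qquad
J_\theta(X,Q)=\E^QX+\frac1{2\theta}\Big(\E\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]-1\Big).
\end{equation}
The following representation is known \cite{MMRT,CMMR,Cer}.

\begin{lemma}\label{Loce}
We have
\[
V_\theta(X)=\max_{k\in\R}\Big\{k-\frac\theta2\E\big[((k-X)^+)^2\big]\Big\}-\frac1{2\theta}.
\]
The maximizer is the unique $k$ with $\theta\E(k-X)^+=1$. The unique minimizer in \eqref{V} has density $\theta(k-X)^+$.
\end{lemma}

\begin{proof}
For $Y\ge0$ and $k\in\R$ we have $XY+Y^2/(2\theta)\ge kY-\frac\theta2((k-X)^+)^2$, with equality exactly when $Y=\theta(k-X)^+$. Take expectations with $\E Y=1$, and note that exactly one $k$ satisfies $\theta\E(k-X)^+=1$.
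\end{proof}

For $X\in L^2$ and $k=\E X+1/\theta$ we have
\begin{equation}\label{U}
U_\theta(X)=k-\frac\theta2\E[(k-X)^2]-\frac1{2\theta}.
\end{equation}
In particular $U_\theta\le V_\theta$.

\subsection{Financial market and insurance market}

Let $W$ be a Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times(0,\infty)$ with intensity $dt\,\nu(dz)$. We use their augmented filtration and write $\widetilde N$ for the compensated measure. The norm of $L^2(\nu)$ is $\|\cdot\|$. The interest rate is $r$, and the stock has drift $\mu$ and volatility $\sigma$.

\begin{assumption}
The functions $r,\mu,\sigma$ are deterministic and continuous on $[0,T]$, with $\sigma>0$ and $\mu>r$. The numbers $\lambda=\nu((0,\infty))$, $\mu_0=\int z\,d\nu$ and $\sigma_0^2=\int z^2d\nu$ are positive and finite.
\end{assumption}

We write
\[
\beta=\frac{\mu-r}{\sigma},\qquad \Lambda(t)=e^{\int_t^Tr(s)ds},\qquad \Gamma(t)=\int_t^T\Lambda(s)ds,\qquad \bar\Lambda=\max\Lambda .
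\]
A \emph{treaty} is a pair $(c,h)\in\R\times L^2(\nu)$. The insurer pays $h(z)$ out of a claim $z$ and earns premium at rate $c$, net of the price of reinsurance. The \emph{menu} $\cM$ is the set of available treaties.

\begin{assumption}\label{A2}
The menu is nonempty and weakly closed. There is $L>0$ such that every $(c,h)\in\cM$ satisfies
\[
-L\le c\le L(1+\|h\|),\qquad 0\le h(z)\le L(1+\|h\|)z .
\]
\end{assumption}

Both assumptions hold throughout, and we fix a reference treaty $(c_0,h_0)\in\cM$. The menu is \emph{bounded} if $\sup_\cM\|h\|<\infty$. It \emph{offers full cover} if it contains a treaty with $h=0$. Put
\[
c_*=\sup\{c:(c,0)\in\cM\},\qquad \sup\emptyset=-\infty .
\]

Every compact family of treaties with $0\le h(z)\le z$ satisfies Assumption \ref{A2}. So do the following menus, priced by the expected value principle $c(h)=(1+\kappa)\mu_0-(1+\kappa_r)\int(z-h)d\nu$ with loadings $0<\kappa\le\kappa_r$:
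\[
\cM_{\rm cone}:\ h=uz,\ u\ge0;\qquad
\cM_{\rm quota}:\ h=uz,\ 0\le u\le1;\qquad
\cM_\ell:\ (z-\ell)^+\le h\le z .
\]
The first is the menu of \cite{LGT}. In the last, $\ell\in[0,\infty]$ limits the reinsurer's payment per claim.

A strategy is a predictable process $a=(\pi,c,h)$ with values in $\R\times\cM$ such that $\int_0^T(\pi^2+\|h\|^2)dt<\infty$ a.s. Here $\pi$ is the amount held in the stock. The wealth $X=X^a$ satisfies
\[
dX=[rX+\pi(\mu-r)+c]dt+\pi\sigma\,dW-\int h(t,z)N(dt,dz),\qquad X(0)=x_0 .
\]

\begin{definition}
A strategy is \emph{admissible}, written $a\in\cA$, if $\sup_{t\le T}X^a(t)^-\in L^2$. The class $\cA_2\subset\cA$ consists of the strategies with $\E\int_0^T(\pi^2+\|h\|^2)dt<\infty$, as in \cite{LGT}.
\end{definition}

\begin{problem}[MMV$_\theta$]
Find $\Phi_\theta=\sup_{a\in\cA}V_\theta(X^a(T))$ and a maximizer.
\end{problem}

A pair $(a,Q)\in\cA\times\Delta^2(P)$ is a \emph{Nash equilibrium} if $a$ maximizes and $Q$ minimizes $J_\theta(X^a(T),Q)$ when the other is held fixed.

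\section{Auxiliary problem}

Lemma \ref{Loce} leads us to measure the shortfall from a target $k=\Lambda(0)x_0+\xi$. Put $D(t)=k-\Lambda(t)X(t)$ and $\alpha=\Lambda\sigma\pi$. Then $D(T)=k-X(T)$ and
\begin{equation}\label{D}
dD=-\Lambda c\,dt-\alpha\,dW^0+\int\Lambda h(t,z)N(dt,dz),\qquad D(0)=\xi,
\end{equation}
where $W^0=W+\int_0^\cdot\beta\,dt$. The process $W^0$ is a Brownian motion under the measure $P^0$ with density $\exp(-\int_0^T\beta\,dW-\frac12\int_0^T\beta^2dt)$.

\begin{problem}[P$_\xi$]
Minimize $\frac12\E[(D(T)^+)^2]$ over $\cA$.
\end{problem}

Its value function will lie in the following class. Given constants $A,B>0$ and a random variable $0\le S\in L^2$, let $\cC$ consist of the convex functions $f$ on $\R$ that have a $1$-Lipschitz derivative and satisfy
\[
\frac{((\xi-B)^+)^2}{2A}\le f(\xi)\le f_+(\xi):=\frac12\E\big[((\xi+S)^+)^2\big].
\]
This set is compact for locally uniform convergence. Its members are nondecreasing and vanish at $-\infty$. By convexity and the Lipschitz bound, they satisfy
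\begin{equation}\label{fb}
f'(\xi)\le C(1+\xi^+),\qquad \xi^+\le C(1+f'(\xi)),\qquad |\xi|f'(\xi)\le C(1+(\xi^+)^2).
\end{equation}
Here and below $C$ is a constant that may change from line to line and is uniform over $\cC$. For $f\in\cC$ and $y\ge0$ define
\[
G(t,y,\xi;c,h;f)=\Lambda(t)cy-\int\big[f(\xi+\Lambda(t)h)-f(\xi)\big]d\nu,\qquad
H(t,y,\xi;f)=\sup_{(c,h)\in\cM}G .
\]
The equation to be solved is
\begin{equation}\label{HJBI}
\begin{cases}
\psi_t+\frac12\beta^2y^2\psi_{yy}+H\big(t,y,\psi_y;w(t,\cdot)\big)=0,\qquad \psi(T,y)=\frac12y^2,\\[2pt]
w(t,\xi)=\sup_{y>0}\{y\xi-\psi(t,y)\}.
\end{cases}
\end{equation}
It is the sup-inf HJBI equation of \cite{LGT}, written for our menu, after the substitution $\phi(t,x,y)=\Lambda(t)xy+\theta\psi(t,y/\theta)$. The minimization over the jumps of the density produces the conjugate $w$. This explains the name, and is not used in the proofs.

\begin{lemma}\label{LH}
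\begin{enumerate}
\item[(i)] The supremum defining $H$ is attained, and every maximizer satisfies
\[
\|h\|\le C(1+y+|\xi|),\qquad \|(\xi+\Lambda h)^+\|^2\le C(1+(\xi^+)^2+y^2+y|\xi|).
\]
\item[(ii)] $-C(1+y+\xi^+)\le H\le Cy(1+y+|\xi|)$.
\item[(iii)] $H$ is jointly continuous in $(t,y,\xi,f)$. On $\{y+|\xi|\le R\}$ it is Lipschitz in $(y,\xi)$ with constant $C(1+R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $G$ is at least as large at $(c,h)$ as at $(c_0,h_0)$. Since $(x^+)^2\le C(1+f(x))$,
\[
\|(\xi+\Lambda h)^+\|^2\le C+C\int f(\xi+\Lambda h)d\nu\le C\big(1+(\xi^+)^2+y+y\|h\|\big).
\]
Together with $\Lambda h\le(\xi+\Lambda h)^++|\xi|$, this gives both bounds in (i). The set $\cM^R=\cM\cap\{\|h\|\le R\}$ is weakly compact. The function $G$ is concave and norm continuous in $(c,h)$, hence weakly upper semicontinuous. So the supremum is attained.

The upper bound in (ii) follows from (i), because the integral in $G$ is nonnegative. For the lower bound use $(c_0,h_0)$ and $f(\xi+x)-f(\xi)\le f'(\xi)x+x^2/2$.

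All $h$ in $\cM^R$ are dominated by $L(1+R)z\in L^2(\nu)$. By dominated convergence, $G$ is continuous in $(t,y,\xi,f)$ uniformly over $\cM^R$. Also $|\partial_yG|+|\partial_\xi G|\le C(1+\|h\|)$. With (i), this proves (iii).
\end{proof}

\section{Optimal strategies}

For $t\le s$ write $\Pi_{t,s}g(y)=\E\, g\big(y\exp(-\int_t^s\beta\,dW-\frac12\int_t^s\beta^2dv)\big)$.

\begin{theorem}[solution of the HJBI equation]\label{T1}
Equation \eqref{HJBI} has exactly one solution $\psi\in C^{1,2}([0,T]\times(0,\infty))$ with the following properties.
\begin{enumerate}
\item[(a)] $\psi_{yy}\ge1$. Moreover $\psi_{yy}$ is bounded on $\{y\ge1\}$ and locally $\frac12$-H\"older in $y$, uniformly in $t$.
\item[(b)] $w$ is continuous, and for some choice of $A,B,S$ we have $w(t,\cdot)\in\cC$ for all $t$.
\item[(c)] For $t<T$, $w(t,\xi)>0$ if and only if $\xi>c_*\Gamma(t)$.
\end{enumerate}
With $F(t,y)=H(t,y,\psi_y(t,y);w(t,\cdot))$, we have $|F|\le C(1+y^2)$ and
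\begin{equation}\label{Duh}
\psi(t,y)=\frac12e^{\int_t^T\beta^2ds}y^2+\int_t^T\Pi_{t,s}F(s,\cdot)(y)\,ds .
\end{equation}
\end{theorem}

The proof is in the appendix. Let $\cO=\{(t,\xi):0\le t<T,\ \xi>c_*\Gamma(t)\}$. On $\cO$ we have $y:=w_\xi(t,\xi)>0$ and $\xi=\psi_y(t,y)$. Hence $w\in C^{1,2}(\cO)$, with $w_t=-\psi_t$ and $w_{\xi\xi}=1/\psi_{yy}$. Define on $\cO$ the feedback
\begin{equation}\label{fbk}
\hat\alpha(t,\xi)=\beta(t)\,y\,\psi_{yy}(t,y),\qquad
(\hat c,\hat h)(t,\xi)\in\operatorname*{arg\,max}_{(c,h)\in\cM}G(t,y,\xi;c,h;w(t,\cdot)).
\end{equation}
An upper semicontinuous function on the product of a metric space and a compact metric space has a Borel maximizer in the second variable \cite[Proposition 7.33]{BS}. By Lemma \ref{LH} and its proof, this applies locally on $\cO$, with $\cM^R$ in its weak topology. We may therefore take $(\hat c,\hat h)$ Borel.

By \eqref{HJBI}, the generator of \eqref{D} satisfies on $\cO$
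\begin{align}
\mathcal L^aw&=w_t-(\alpha\beta+\Lambda c)w_\xi+\tfrac12\alpha^2w_{\xi\xi}+\int[w(t,\xi+\Lambda h)-w(t,\xi)]d\nu\notag\\
&=\tfrac12w_{\xi\xi}(\alpha-\hat\alpha)^2+H-G\ \ge0 .\label{gen}
\end{align}
Let $\Delta(t)$ be this quantity at $(t,D(t))$ when that point lies in $\cO$, and zero otherwise.

\begin{theorem}[verification theorem]\label{T2}
Let $\theta>0$, $\xi_\theta=\psi_y(0,1/\theta)$ and $k_\theta=\Lambda(0)x_0+\xi_\theta$. There is $a^*\in\cA$ that follows \eqref{fbk} at $(t,D^*(t-))$, where $D^*=k_\theta-\Lambda X^{a^*}$, until the exit from $\cO$, and equals $(0,c_*,0)$ afterwards. An exit before $T$ is possible only if $\cM$ offers full cover. Moreover:
\begin{enumerate}
\item[(i)] $a^*$ is optimal for Problem (MMV$_\theta$), and
\begin{equation}\label{val}
\Phi_\theta=\Lambda(0)x_0+\theta\psi(0,1/\theta)-\frac1{2\theta}.
\end{equation}
The supremum over $\cA_2$ has the same value.
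\item[(ii)] The minimizing measure $Q^*$ for $X^{a^*}(T)$ has density process $Y(t)=\theta w_\xi(t,D^*(t))$, and
\begin{equation}\label{Y}
dY=Y(t-)\Big[-\beta\,dW+\int q\,\widetilde N(dt,dz)\Big],\qquad
q=\frac{w_\xi(t,D^*(t-)+\Lambda h^*)}{w_\xi(t,D^*(t-))}-1\ge0,
\end{equation}
with $q=0$ where the denominator vanishes.
\item[(iii)] If $\cM$ is convex, then $(a^*,Q^*)$ is a Nash equilibrium.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. They use only \eqref{HJBI} and (a)--(c), and they hold in the same way from any initial time.

\begin{lemma}\label{Lsub}
For all $a\in\cA$ and $\xi\in\R$, the process $w(t,D(t))$ is a submartingale, and
\begin{equation}\label{defect}
\tfrac12\E[(D(T)^+)^2]\ge w(0,\xi)+\E\int_0^T\Delta(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Take convex $\chi_n\in C^2(\R)$ vanishing on $(-\infty,1/n]$, with $\chi_n'\uparrow1$ on $(0,\infty)$. By (b) and (c), $\chi_n(w)\in C^{1,2}([0,T)\times\R)$. Convexity gives $\mathcal L^a\chi_n(w)\ge\chi_n'(w)\mathcal L^aw$ on $\cO$. Off $\cO$ only the jump term remains, and it is nonnegative. Hence $\chi_n(w(t,D(t)))-\int_0^t\chi_n'(w)\Delta\,ds$ is a local submartingale on $[0,T)$. Its first term lies between $0$ and the integrable variable $C(1+\sup_t(D(t)^+)^2)$. By dominated and monotone convergence we can remove the localization, let $n\to\infty$ and let $t\uparrow T$.
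\end{proof}

\begin{lemma}\label{Lcl}
Let $(0,\xi)\in\cO$. The rule in Theorem \ref{T2}, started from $D(0)=\xi$, defines a strategy in $\cA$ with $\frac12\E[(D(T)^+)^2]=w(0,\xi)$. If $\cM$ offers full cover, this strategy lies in $\cA_2$ and $D(T)\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: local solution.} We use Zvonkin's theorem \cite{Zv}. It states that a scalar SDE has a pathwise unique strong solution if its drift is bounded and Borel, and its diffusion coefficient is bounded, continuous, bounded away from zero and $\frac12$-H\"older in space, uniformly in time. After a cutoff, it applies to the closed-loop equation between claims on
\[
\cO_n=\{t<T-1/n,\ |\xi|<n,\ \xi>c_*\Gamma(t)+1/n\}.
\]
Claims are finitely many and move $D$ upwards, so they keep it in $\cO$. We obtain a solution up to the exit times $\tau_n$ from $\cO_n$. Let $\zeta=\lim\tau_n$. Since $\tau_n<\zeta$, the time $\zeta$ is predictable and is a.s.\ not a claim time.

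\emph{Step 2: no explosion.} By \eqref{gen}, $w(t\wedge\tau_n,D(t\wedge\tau_n))$ is a nonnegative local martingale. The maximal inequality and (b) give $\sup_{t<\zeta}D(t)<\infty$ a.s. By Lemma \ref{LH}(i) and \eqref{fb},
\begin{equation}\label{lin}
|\hat c(t,\xi)|+\|\hat h(t,\xi)\|\le C(1+|\xi|).
\end{equation}
Fix $j>|\xi|$ and put $Z=j+1-D$. Until $D$ first exceeds $j$, we have $Z\ge1$ and $\Lambda c\le C_jZ$. Since $Z$ jumps downwards,
\[
0<e^{-C_jt}Z(t)\le Z(0)+\int_0^te^{-C_js}\alpha\,dW^0 .
\]
On the event where a continuous local martingale is bounded below, it converges and has finite quadratic variation. Apply this under $P^0$ and let $j\to\infty$. It follows that a.s.\ $\int_0^\zeta\alpha^2dt<\infty$ and $D$ is bounded on $[0,\zeta)$. By \eqref{lin}, $D(\zeta-)$ exists and is finite.

If $\zeta<T$, then $(\zeta,D(\zeta-))\notin\cO$. This forces $c_*>-\infty$ and $D(\zeta-)=c_*\Gamma(\zeta)$. The continuation $(0,c_*,0)$ keeps $D=c_*\Gamma$, where $w=0$. The strategy is now defined on $[0,T]$, and Fatou's lemma gives
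\begin{equation}\label{fat}
\E\, w(t,D(t))\le w(0,\xi),\qquad t\le T .
\end{equation}

\emph{Step 3: admissibility.} By \eqref{fat}, $\sup_t\E[(D(t)^+)^2]<\infty$. Using \eqref{fb}, choose $b>0$ with $w_\xi\ge1$ on $\{\xi\ge b\}$. Let $g\in C^2$ be convex, zero on $(-\infty,b]$ and of slope one on $[b+1,\infty)$. By (a) and \eqref{lin}, $|\alpha|+|c|\le C(1+D)$ when $D\ge b$. It\^o's formula gives
\[
g(D(t))\le g(\xi)+C\int_0^T(1+D^+)ds+\Big|\int_0^tg'(D)\alpha\,dW\Big|+\int_0^T\!\!\int(D(s-)+\Lambda h)^+N(ds,dz).
\]
By Lemma \ref{LH}(i) and \eqref{fb}, $\|(D(s-)+\Lambda h)^+\|^2\le C(1+(D(s-)^+)^2)$. Doob's inequality and the isometries show that the supremum of the right side lies in $L^2$. So the strategy is admissible, and \eqref{defect} and \eqref{fat} give the asserted equality.

With full cover, $D\ge c_*\Gamma$. Hence $D(T)\ge0$ and $\sup_t|D(t)|\in L^2$. By \eqref{lin} and \eqref{D}, $\E\int_0^T\|h\|^2dt<\infty$, and $M=\int\alpha\,dW^0$ has $\sup_t|M(t)|\in L^2$. Under $P$, the drift of $M^2$ is $\alpha^2+2\beta\alpha M\ge\frac12\alpha^2-2\beta^2M^2$. Localization then gives $\E\int_0^T\alpha^2dt<\infty$.
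\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $w_\xi(0,\xi_\theta)=1/\theta$, we have $(0,\xi_\theta)\in\cO$, and Lemma \ref{Lcl} provides $a^*$.

(i) By Lemmas \ref{Loce} and \ref{Lsub}, every $a\in\cA$ satisfies
\[
V_\theta(X^a(T))\le\Lambda(0)x_0+\max_\xi\{\xi-\theta w(0,\xi)\}-\frac1{2\theta}.
\]
The maximum equals $\theta\psi(0,1/\theta)$ and is attained only at $\xi_\theta$. By Lemma \ref{Lcl}, the pair $(a^*,k_\theta)$ attains the bound. This proves \eqref{val}.

Now switch from $a^*$ to $(0,c_0,h_0)$ when $\int_0^t(\pi^2+\|h\|^2)ds$ reaches $n$. The new strategy lies in $\cA_2$. Its terminal shortfall equals $D^*(T)$ for all large $n$, a.s., and is at most $\sup_tD^*(t)^++\bar\Lambda(LT+\iint h_0\,dN)\in L^2$. Dominated convergence gives the claim about $\cA_2$.

(ii) By (i), $k_\theta$ is the maximizer in Lemma \ref{Loce}, so $dQ^*/dP=\theta D^*(T)^+=Y(T)$. By the two lemmas, $w(t,D^*(t))$ is a martingale and $w(t,D^*(t)+\varepsilon)$ is a submartingale for each $\varepsilon\in\R$. Their difference quotient is thus a submartingale for $\varepsilon>0$ and a supermartingale for $\varepsilon<0$. It is within $|\varepsilon|/2$ of $w_\xi(t,D^*(t))$, so $Y$ is a martingale.

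Write $Y=1+\int\eta\,dW+\iint\gamma\,d\widetilde N$ by martingale representation. Comparing jumps gives $\gamma=Y(t-)q$. Adding a multiple of a bounded predictable process $\alpha'$ to $\alpha^*$ preserves admissibility. Optimality in Problem (P$_{\xi_\theta}$) therefore yields
\[
0=\E\Big[Y(T)\int_0^T\alpha'dW^0\Big]=\E\int_0^T\alpha'(\eta+\beta Y)dt .
\]
Hence $\eta=-\beta Y$.

(iii) Let $a\in\cA$ have shortfall $D$, with $D(0)=\xi_\theta$. For $0<\varepsilon\le1$, the strategy $(1-\varepsilon)a^*+\varepsilon a$ is admissible and has shortfall $D^\varepsilon=(1-\varepsilon)D^*+\varepsilon D$. The variables $[(D^\varepsilon(T)^+)^2-(D^*(T)^+)^2]/(2\varepsilon)$ are integrable and have nonnegative mean. As $\varepsilon\downarrow0$ they decrease to $D^*(T)^+(D(T)-D^*(T))$. Monotone convergence gives $\E^{Q^*}X^a(T)\le\E^{Q^*}X^{a^*}(T)$.
\end{proof}

\section{Efficient frontier}

We now compare $\Phi_\theta$ with the classical value $\Phi_\theta^{MV}=\sup_{a\in\cA_2}U_\theta(X^a(T))$. By Theorem \ref{T2}(i), a gap between them cannot come from the choice of admissible class.

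\begin{theorem}\label{T3}
Let $\theta>0$ and $x_0\in\R$.
\begin{enumerate}
\item[(i)] If $\cM$ offers full cover, then $\Phi_\theta^{MV}=\Phi_\theta$ and $a^*$ is optimal for both criteria. With $y=1/\theta$, the corresponding point of the efficient frontier is
\[
\E X^{a^*}(T)=\Lambda(0)x_0+\psi_y(0,y)-y,\qquad
\operatorname{Var}X^{a^*}(T)=2y\psi_y(0,y)-2\psi(0,y)-y^2 .
\]
\item[(ii)] If $\cM$ does not offer full cover, then $\Phi_\theta^{MV}<\Phi_\theta$.
\item[(iii)] If $\cM$ is bounded and does not offer full cover, then $P(X^{a^*}(T)>k_\theta)>0$. In particular, $Q^*$ is not equivalent to $P$.
\end{enumerate}
\end{theorem}

The idea of (ii) is that without full cover the insurer never stops investing. Its wealth can then become too large to be brought back below the target. The following lemma makes this uniform over nearly optimal strategies.

Let $P^1$ be $P^0$ conditioned on the absence of claims in $[0,T]$, so that $dP^1/dP\in L^2(P)$. Under $P^1$, $W^0$ is still a Brownian motion, and $D$ is continuous with drift $-\Lambda c\le\bar L:=\bar\Lambda L$.

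\begin{lemma}\label{Lbar}
Let $[t_0,t_1]\times[b_-,b_+]\subset\cO$ be a nondegenerate rectangle. There are $\gamma,C>0$ such that, for every $a\in\cA$ and every initial shortfall, the time $\tau=t_1\wedge\inf\{t\ge t_0:D(t)\notin(b_-,b_+)\}$ satisfies
\[
\E^1\big[(e^{-\gamma D(t_0)}-e^{-\gamma b_+})1_{\{b_-<D(t_0)<b_+\}}\big]
\le C\,P^1(D(\tau)=b_-)+C\,\E^1\Big[1\wedge\int_0^T\Delta\,dt\Big].
\]
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\hat\alpha\ge2\varepsilon$ and $w_{\xi\xi}\ge\varepsilon$ on the rectangle. By \eqref{gen}, $\Delta\ge\varepsilon^3/2$ there whenever $|\alpha|<\varepsilon$. So the time spent in $[t_0,\tau]$ with $|\alpha|<\varepsilon$ is at most $C(1\wedge\int_0^T\Delta\,dt)$. Put
\[
M=\frac{b_+-b_-}{t_1-t_0},\qquad\gamma=\frac{2(M+\bar L)}{\varepsilon^2},\qquad
u(t,\xi)=e^{-\gamma(\xi+M(t-t_0))}-e^{-\gamma b_+}.
\]
The $P^1$-drift of $u(t,D(t))$ is at least $\gamma e^{-\gamma(D+M(t-t_0))}(\frac12\gamma\alpha^2-M-\bar L)$. In the rectangle this is nonnegative when $|\alpha|\ge\varepsilon$, and at least $-C$ otherwise. The function $u$ is bounded there, and $u\le0$ on the sides $\xi=b_+$ and $t=t_1$. Now apply It\^o's formula on $[t_0,\tau]$ and take expectations.
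\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) By Lemma \ref{Lcl}, $a^*\in\cA_2$ and $D^*(T)\ge0$. Hence $\E D^*(T)=y$ and $\E[D^*(T)^2]=2w(0,\xi_\theta)=2y\psi_y(0,y)-2\psi(0,y)$. This gives the two moments. By \eqref{U}, $U_\theta(X^{a^*}(T))=\Phi_\theta$. Since $U_\theta\le V_\theta$, the claim follows.

(ii) Here $\cO=[0,T)\times\R$. Suppose that $a_n\in\cA_2$ and $U_\theta(X^{a_n}(T))\to\Phi_\theta$. Let $D_n$ be the shortfall from the target $\E X^{a_n}(T)+1/\theta$, and put $\xi_n=D_n(0)$. By \eqref{U} and \eqref{defect},
\[
U_\theta(X^{a_n}(T))-\Lambda(0)x_0+\frac1{2\theta}\le
\xi_n-\theta w(0,\xi_n)-\theta\E\int_0^T\Delta_ndt-\frac\theta2\E[(D_n(T)^-)^2].
\]
The concave function $\xi-\theta w(0,\xi)$ has the unique maximizer $\xi_\theta$. Comparison with \eqref{val} therefore gives
\[
\xi_n\to\xi_\theta,\qquad\E\int_0^T\Delta_ndt\to0,\qquad\E[(D_n(T)^-)^2]\to0 .
\]
Apply Lemma \ref{Lbar} on $[0,T/2]$ with $b_+>\xi_\theta$ and $b_-<\min(\xi_\theta,-1-\bar LT)$. The last term in the lemma tends to zero, since $P^1\ll P$. Thus the events $E_n=\{D_n(\tau_n)=b_-\}$ satisfy $\liminf P^1(E_n)>0$.

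By Cauchy-Schwarz, $\E^1[(\int_0^T\alpha_n^2dt)^{1/2}]<\infty$, so $\int\alpha_ndW^0$ is a $P^1$-martingale. Therefore
\[
\E^1[D_n(T)1_{E_n}]\le(b_-+\bar LT)P^1(E_n)\le-P^1(E_n).
\]
This gives $P^1(E_n)\le\E^1[D_n(T)^-]\le C(\E[(D_n(T)^-)^2])^{1/2}\to0$, a contradiction.

(iii) Now $|c|\le C$ and $h(z)\le Cz$ on $\cM$. By weak compactness, $m:=\min\Lambda\cdot\min_\cM\int h\,d\nu>0$. Put $\varepsilon=m/(4\lambda)$ and $s=T-t$. We claim that there is $\eta>0$ such that, for all small $s$,
\begin{align}
w(t,-\varepsilon)&\ge\eta s,\label{low}\\
w(t,\xi)&\le s\int w(t,\xi+\Lambda(t)h)d\nu+Cs^2\qquad(\xi\le-\varepsilon,\ (c,h)\in\cM).\label{up}
\end{align}

For \eqref{low}, start the strategy of Lemma \ref{Lcl} at $(t,-\varepsilon)$. Let $E$ be the event that a claim occurs in $(t,T]$, so $P(E)\le\lambda s$. Under $P^0(\cdot\mid E)$, the local martingale $-\int_t^\cdot\alpha\,dW^0$ is bounded above by the integrable variable $\sup D^++C$. It is therefore a submartingale. The total of the retained claims in \eqref{D} vanishes off $E$ and has $P^0$-mean at least $ms$. Hence
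\[
\E^0[1_ED(T)]\ge ms-\lambda s(\varepsilon+Cs)\ge ms/2 .
\]
By Cauchy-Schwarz and the independence of $W$ and $N$, the left side is at most $C\sqrt{s\,w(t,-\varepsilon)}$. This proves \eqref{low}.

For \eqref{up}, apply Lemma \ref{Lsub} to the constant strategy $(0,c,h)$. For small $s$, paths without claims cost nothing, and paths with two or more claims cost at most $Cs^2$. Thus $w(t,\xi)\le\frac s2\|(\xi+\Lambda(t)h)^+\|^2+Cs^2$. By \eqref{Duh}, $\psi(t,y)\le\frac12y^2+Cs(1+y^2)$, so $w(t,x)\ge\frac12(x^+)^2-Cs(1+(x^+)^2)$. The two bounds give \eqref{up}.

Let $P^2$ be $P$ conditioned on the absence of claims, so $P^2\sim P^1$. Put $Z(t)=w(t,D^*(t))/(T-t)$. Since $\mathcal L^{a^*}w=0$, the $P^2$-drift of $Z$ is
\[
\frac1{s^2}\Big(w-s\int w(t,D^*+\Lambda h^*)d\nu\Big)+\frac{\lambda w}{s}.
\]
By \eqref{up}, this is at most $C$ while $D^*\le-\varepsilon$ and $s$ is small.

Fix a small $s_0>0$ and then a large $n$. Apply Lemma \ref{Lbar} to $a^*$, for which $\Delta=0$, on $[T-s_0,T-s_0/2]\times[-n,n]$. It shows that $D^*(\tau)=-n$ with positive probability. On this event \eqref{up} gives $Z(\tau)\le\int f_+(-n+Cz)\nu(dz)+Cs_0$. From $\tau$ until $D^*$ reaches $-\varepsilon$, the process $Z(t)+C(T-t)$ is a nonnegative supermartingale. By \eqref{low}, the conditional probability of reaching $-\varepsilon$ before $T$ is at most
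\[
\frac1\eta\Big(\int f_+(-n+Cz)\nu(dz)+2Cs_0\Big).
\]
This is less than one for small $s_0$ and large $n$. Hence $P(D^*(T)\le-\varepsilon)>0$, and $dQ^*/dP=0$ on this event.
\end{proof}

\begin{corollary}\label{Cb}
Let $\cM$ be bounded, and let $g=\max_\cM(c-\int h\,d\nu)$ be attained at $(c_1,h_1)$. Then
\[
0\le\Lambda(0)x_0+g\Gamma(0)+\frac{e^{\int_0^T\beta^2dt}-1}{2\theta}-\Phi_\theta\le\frac\theta2\|h_1\|^2\int_0^T\Lambda^2dt .
\]
\end{corollary}

\begin{proof}
At $\xi=\psi_y(t,y)$ we have $yx\le w(t,\xi+x)-w(t,\xi)\le yx+x^2/2$. Hence $\Lambda gy-\frac12\Lambda^2\|h_1\|^2\le F\le\Lambda gy$. Insert this in \eqref{Duh} and \eqref{val}.
\end{proof}

\section{Examples}

\begin{example}[unbounded proportional retention]
For $\cM_{\rm cone}$, put $\rho=\beta^2+\mu_0^2\kappa_r^2/\sigma_0^2$. Substitution shows that
\[
\psi(t,y)=\tfrac12e^{\int_t^T\rho\,ds}y^2+(\kappa-\kappa_r)\mu_0\Gamma(t)y
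\]
satisfies \eqref{HJBI} and (a)--(c). Theorem \ref{T2} then returns the value and strategy of \cite{LGT}. By Corollary \ref{Cb}, as $\theta\to0$ this value exceeds that of any bounded menu by $(e^{\int_0^T\rho\,dt}-e^{\int_0^T\beta^2dt})/(2\theta)+O(1)$. The cone model can thus overstate by an arbitrarily large amount what reinsurance achieves.
\end{example}

\begin{example}[quota share]
For $\cM_{\rm quota}$, the optimal proportion in \eqref{fbk} is $\min(1,u)$, where $u>0$ is the unique root of
\[
\int z\,w_\xi(t,\xi+\Lambda(t)uz)\,\nu(dz)=(1+\kappa_r)\mu_0y .
\]
The strategy is also MV optimal. In \eqref{Y}, $q$ is nondecreasing in $z$ and $\int zq\,d\nu\le\kappa_r\mu_0$. Chebyshev's integral inequality gives $\int q\,d\nu\le\lambda\kappa_r$. So the stochastic exponential $Y$ is positive and $Q^*\sim P$.
\end{example}

\begin{example}[all treaties with a limit]
For $\cM_\ell$ we maximize $(1+\kappa_r)y\Lambda h-w(t,\xi+\Lambda h)$ separately for each $z$. The optimal ceded amount is the layer
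\[
z-\hat h(z)=\min\{(z-R)^+,\ell\},\qquad R=\frac{\psi_y(t,(1+\kappa_r)y)-\psi_y(t,y)}{\Lambda(t)} .
\]
For $\ell=\infty$ this is an excess-of-loss treaty, a form that Li, Li and Young \cite{LLY} read off the HJB equation of a precommitted MV problem.

If no claim exceeds $\ell$, then $\Phi^{MV}_\theta=\Phi_\theta$, and $Q^*\sim P$ because $0\le q\le\kappa_r$. If claims exceed $\ell$ with positive probability, however small, both statements fail for every $\theta$ by Theorem \ref{T3}. This includes $\ell=0$, the insurer without reinsurance.
\end{example}

\begin{example}[no Nash equilibrium]\label{E4}
Let $\cM$ consist of the two treaties $h=0$ and $h=z$, priced by $c(h)$. Suppose that $(a,Q)$ is a Nash equilibrium. Then
\[
\Phi_\theta\le J_\theta(X^{a^*}(T),Q)\le J_\theta(X^a(T),Q)=V_\theta(X^a(T))\le\Phi_\theta .
\]
So $Q=Q^*$ by Lemma \ref{Loce}, and $a^*$ maximizes $\E^{Q^*}X(T)$.

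As $(t,\xi)\to(0,c_*\Gamma(0))$, $G$ tends to $0$ for $h=0$. For $h=z$ it tends to a negative limit, by (c). Thus $\hat h=0$ near this point. By Lemma \ref{Lbar}, with $t_0=0$, $t_1$ small and $b_-$ close to $c_*\Gamma(0)$, the predictable set $I=\{h^*=0,\ Y(t-)>0\}$ has positive $dt\otimes dP$-measure. On $I$ we have $q=0$. Switching to $h=z$ on $I$ is admissible and raises $\E^{Q^*}X(T)$ by $\kappa_r\mu_0\E\int_0^T1_I\Lambda Y\,dt>0$, a contradiction. So the game has no equilibrium, although $a^*$ solves the MMV problem.
\end{example}

\section{Conclusion}

In the Cram\'er-Lundberg model, the MMV investment and reinsurance problem can be solved without homogeneity or convexity of the set of treaties. One function $\psi$ gives the value, the optimal strategy and the worst-case measure for every risk aversion. We do not have a closed form for $\psi$ in general, but it is the limit of the explicit scheme \eqref{sch}. The agreement with MV found in \cite{LGT} holds exactly when the insurer can transfer all of its insurance risk. We leave open the extension to random market coefficients.

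\appendix
\section{Proof of Theorem \ref{T1}}

Write $f^*(y)=\sup_\xi\{y\xi-f(\xi)\}$ for $y>0$, and call $g$ \emph{strongly convex} if $g(y)-y^2/2$ is convex. Recall that a closed convex function has a $1$-Lipschitz derivative exactly when its conjugate is strongly convex. For $f\in\cC$, the defining bounds and convexity give
\begin{equation}\label{cb}
|f^*(y)|+y|\xi|\le C(1+y^2)\qquad\text{for all }\xi\in\partial f^*(y).
\end{equation}
The maximizers are thus locally bounded, so $f\mapsto f^*$ is continuous for locally uniform convergence. It is injective because $f(\xi)=\sup_{y>0}\{y\xi-f^*(y)\}$. Hence it is a homeomorphism of the compact set $\cC$ onto its image.

The operator $\Pi_{t,s}$ fixes linear functions, multiplies $y^2$ by $e^{\int_t^s\beta^2dv}$ and preserves strong convexity. For convex $g$ it satisfies $\Pi_{t,s}g\ge g$.

\medskip\noindent\emph{Step 1: the scheme.}
Let $n$ be large, and put $\delta=T/n\le1/(2\lambda)$, $t_j=j\delta$ and $\Lambda_j=\Lambda(t_j)$. Starting from $\psi_n(y)=y^2/2$, define $w_j(\xi)=\sup_{y>0}\{y\xi-\psi_j(y)\}$ and
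\begin{equation}\label{sch}
\tilde\psi_j(y)=\sup_\xi\big\{y\xi-w_{j+1}(\xi)+\delta H(t_j,y,\xi;w_{j+1})\big\},\qquad
\psi_j=\Pi_{t_j,t_{j+1}}\tilde\psi_j .
\end{equation}
We show by backward induction that all $w_j$ lie in one class $\cC$, independent of $n$. Interchanging the suprema gives
\[
\tilde\psi_j(y)=\sup_{(c,h)\in\cM}\{\delta\Lambda_jcy+g_h^*(y)\},\qquad
g_h(\xi)=(1-\lambda\delta)w_{j+1}(\xi)+\delta\int w_{j+1}(\xi+\Lambda_jh)d\nu .
\]
Each $g_h$ is an average of translates of $w_{j+1}$, so it is convex with a $1$-Lipschitz derivative. A supremum of strongly convex functions is strongly convex. Thus $\tilde\psi_j$ and $\psi_j$ are strongly convex, whatever the shape of $\cM$.

For an upper bound, suppose that $b\in\R$ and $M\ge0$ satisfy
\begin{equation}\label{bM}
c\le b+M\|h\|\quad\text{on }\cM ,
\end{equation}
as is the case for $b=M=L$. Let $\delta M\sqrt\lambda\le1$, and assume $\psi_{j+1}(y)\le\frac12A'y^2+B'y$. Put $y_1(z)=Myh(z)/\|h\|$, with $y_1=0$ if $h=0$, and put
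\[
y_0=\frac{y-\delta\int y_1d\nu}{1-\lambda\delta}\in\Big[0,\frac y{1-\lambda\delta}\Big].
\]
Apply $w_{j+1}(x)\ge y_ix-\frac12A'y_i^2-B'y_i$ to the two terms of $g_h$, with $i=0$ and $i=1$ respectively. This gives
\[
g_h(\xi)\ge y\xi+\delta\Lambda_jM\|h\|y-B'y-\tfrac12A'\big(1+(2\lambda+M^2)\delta\big)y^2 .
\]
By \eqref{bM} and induction,
\begin{equation}\label{ub}
\psi_j(y)\le\tfrac12A_My^2+by\,\delta\sum_{i=j}^{n-1}\Lambda_i,\qquad
A_M=\exp\Big((2\lambda+M^2)T+\int_0^T\beta^2dt\Big).
\end{equation}

In the other direction, $\psi_j\ge\tilde\psi_j$ implies
\begin{equation}\label{lb}
w_j(\xi)\le g_h(\xi-\delta\Lambda_jc)\qquad\text{for all }(c,h)\in\cM .
\end{equation}
Iterate this with $(c_0,h_0)$. A Bernoulli variable of mean $\lambda\delta\le\frac12$ is stochastically smaller than a Poisson variable of mean $2\lambda\delta$. Hence $w_j\le f_+$ with $S=\bar\Lambda(LT+S_0)$, where $S_0$ is the integral of $h_0$ against a Poisson measure of intensity $2T\nu$. Therefore $w_j\in\cC$, with this $S$, $A=A_L$ and $B=L\bar\Lambda T$.

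\medskip\noindent\emph{Step 2: passage to the limit.}
Put $F_j=(\tilde\psi_j-\psi_{j+1})/\delta$. By Lemma \ref{LH}(ii), the expression in braces in \eqref{sch} is at most
\begin{equation}\label{br}
y\xi+C\delta y|\xi|-w_{j+1}(\xi)+C\delta y(1+y).
\end{equation}
For $C\delta\le\frac12$ it therefore has a maximizer $\tilde\xi_j$, which for fixed $y$ is bounded uniformly in $j$ and $n$. For $\xi_j\in\partial\psi_{j+1}(y)$,
\begin{equation}\label{sand}
H(t_j,y,\xi_j;w_{j+1})\le F_j(y)\le H(t_j,y,\tilde\xi_j;w_{j+1}).
\end{equation}
The left side is at least $-C(1+y)$, by Lemma \ref{LH}(ii) and \eqref{fb}. By \eqref{br}, $\tilde\psi_j(y)\le\max_\pm\psi_{j+1}((1\pm C\delta)y)+C\delta y(1+y)$. With \eqref{cb}, we conclude that $|F_j(y)|\le C(1+y^2)$.

For $j<k$ the scheme gives
\begin{equation}\label{dD}
\psi_j=\Pi_{t_j,t_k}\psi_k+\delta\sum_{i=j}^{k-1}\Pi_{t_j,t_{i+1}}F_i .
\end{equation}
By \eqref{cb}, it follows that $|\psi_j(y)-\psi_k(y)|\le C\sqrt{t_k-t_j}\,(1+y^2)$. By the Arzel\`a-Ascoli theorem, the interpolations in time converge along a subsequence, locally uniformly on $[0,T]\times(0,\infty)$, to a continuous function $\psi$. The homeomorphism above shows that its conjugate $w$ satisfies (b), and that $w_j\to w(t,\cdot)$ when $t_j\to t$. In particular, $\psi(t,\cdot)$ is strongly convex.

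Let $\psi(t,\cdot)$ be differentiable at $y$, and let $t_j\to t$. Every limit point of $\xi_j$ or $\tilde\xi_j$ maximizes $y\xi-w(t,\xi)$, and so equals $\psi_y(t,y)$. By \eqref{sand} and Lemma \ref{LH}(iii), $F_j(y)\to F(t,y)$. For each $t$ this holds for almost every $y$. The kernel of $\Pi_{t,s}$ has a lognormal density that depends continuously on $t<s$. Dominated convergence in \eqref{dD}, with $k=n$, now gives \eqref{Duh}, and $|F|\le C(1+y^2)$ a.e.

\medskip\noindent\emph{Step 3: regularity.}
For a function $g$ on $(0,\infty)$ and $m\ge0$, define the weighted H\"older norm
\[
|g|_{\gamma,m}=\sup_{v\in\R}\frac{\|g\circ\exp\|_{C^\gamma[v,v+1]}}{e^{2v}+e^{-mv}},
\]
with the essential supremum norm for $\gamma=0$. In the variable $v=\log y$, the operator $\Pi_{t,s}$ is convolution with a Gaussian kernel whose variance is comparable to $s-t$. Here we use $\min\beta>0$. Differentiating the kernel $k=1,2,3$ times bounds the $k$th derivative of $\Pi_{t,s}g$ by $C(s-t)^{(\gamma-k)/2}|g|_{\gamma,m}$ times the weight, for $0\le\gamma<1$. The Gaussian tails absorb the variation of the weight. Interpolation gives
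\[
|\Pi_{t,s}g|_{\gamma+7/4,m}\le C(s-t)^{-7/8}|g|_{\gamma,m},\qquad\gamma\in\{0,\tfrac34\}.
\]

Since $|F(s,\cdot)|_{0,0}\le C$, formula \eqref{Duh} yields $|\psi(t,\cdot)|_{7/4,0}\le C$. Thus the $C^{3/4}[v,v+1]$-norm of $\psi_y(t,\cdot)\circ\exp$ is at most $C(e^v+e^{-v})$. By Lemma \ref{LH}(iii), $|F(t,\cdot)|_{3/4,2}\le C$. A second use of \eqref{Duh} yields $|\psi(t,\cdot)|_{5/2,2}\le C$. Together with strong convexity, this proves (a).

These uniform bounds and the continuity of $\psi$ imply that $\psi_y$, $\psi_{yy}$ and $F$ are jointly continuous. For $t<s$, \eqref{Duh} and It\^o's formula give
\[
\psi(t,\cdot)-\psi(s,\cdot)=\int_t^s\Pi_{t,v}\big[\tfrac12\beta(v)^2y^2\psi_{yy}(s,\cdot)+F(v,\cdot)\big]dv .
\]
Dividing by $s-t$ and letting $s-t\to0$ shows that $\psi\in C^{1,2}$ and that \eqref{HJBI} holds.

\medskip\noindent\emph{Step 4: the zero set of $w$.}
If $c_*>-\infty$, then $(c_*,0)\in\cM$ by closedness. Iterating \eqref{lb} with this treaty gives $w(t,\xi)\le\frac12((\xi-c_*\Gamma(t))^+)^2$.

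In all cases, let $b>c_*$ be real. By closedness there is $\varepsilon>0$ such that $c\le b$ for all treaties with $\|h\|\le\varepsilon$. By Assumption \ref{A2}, \eqref{bM} then holds for some $M$. So \eqref{ub} gives $\psi(t,y)\le\frac12A_My^2+b\Gamma(t)y$, and $w(t,\xi)>0$ for $\xi>b\Gamma(t)$. Letting $b\downarrow c_*$ proves (c).

\medskip\noindent\emph{Step 5: uniqueness.}
For any solution with (a)--(c), Lemmas \ref{Lsub} and \ref{Lcl} identify $w(t,\xi)$ on $\cO$ with the value of Problem (P$_\xi$) started at time $t$. Off $\cO$, $w=0$ for $t<T$. Hence $w$ and $\psi$ are unique. It follows also that the whole sequence \eqref{sch} converges. \qed

\end{document}
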